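# Simultaneous Selection: Exactly When Steepest Ascent Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all nondecreasing submodular functions for which steepest ascent solves Olszewski and Vohra's (2014) simultaneous selection problem for all nonnegative utilities and costs. They proved that dependence on the number of objects alone is sufficient. The necessary and sufficient condition is that two objects which are strict substitutes given some set be interchangeable, up to a constant, given every larger set. We describe all such functions in terms of matroids.

We also give a joint condition on the function and the costs which covers both their theorem and Chade and Smith's (2006) equal-cost college application theorem. In the college problem, it characterizes the sets of probability–cost pairs on which steepest ascent is always optimal. Finally, when the function satisfies gross substitutes, the problem is solvable in polynomial time if utilities take two values, and is NP-hard if they take three.

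## 1 Introduction

Olszewski and Vohra (2014) study a decision maker who buys objects and then divides a resource among them. A set $S$ of objects can absorb at most $f(S)$ units, where $f$ is nondecreasing and submodular. Object $i$ costs $c_i$ and returns $w_i$ per unit. Choosing what to buy is the *simultaneous selection problem* (SSP). Their main theorem says that if $f(S)$ depends only on $|S|$, then one can solve the (SSP) by *steepest ascent*, that is, by repeatedly adding the most profitable object. Chade and Smith (2006) had proved the same for college applications with equal costs. Neither result implies the other.

In this paper we replace the hypothesis of Olszewski and Vohra with a necessary and sufficient one. Steepest ascent is optimal for all nonnegative utilities and costs if and only if $f$ has the following property: once a set makes two objects strict substitutes, enlarging that set never changes the difference between their marginal contributions. We also show that these functions are exactly the sums of an additive function and a positive combination of rank functions of pairwise *compatible* matroids (Theorem 1).

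Restrictions on costs make room for other functions. Theorem 2 gives one condition which contains both earlier results. For college applications, it requires each college to be among the most selective or among the cheapest. As a restriction on the admissible probability–cost pairs, this cannot be weakened. Agnetis et al. (2025) list equal costs and equal probabilities as two separate solvable cases, and prove that the unrestricted college problem is NP-hard.

The closest other work concerns gross substitutes. Steepest ascent maximizes a set function net of prices, for all real prices, exactly when the function satisfies gross substitutes (Dress and Terhalle (1995), Paes Leme (2017)). The gross value in the (SSP) is known to have this property when $f$ depends only on $|S|$, since it is then an assignment valuation (Lehmann et al. (2006)), and when $f$ is a matroid rank function (Shioura (2009)). Shioura (2012) and Balkanski and Paes Leme (2018) give conditions under which sums preserve gross substitutes. These results do not identify the functions $f$ that work for all utilities.

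One might guess that it suffices for $f$ itself to satisfy gross substitutes. It does not, and the (SSP) is NP-hard for such functions, already with three utility values (Theorem 3).

## 2 Simultaneous selection problem

Let $N$ be finite, and let $f$ be a nondecreasing submodular function on its subsets, with $f(\varnothing)=0$. Given utilities $w_i\ge 0$, put

$$g(T)=\max\Big\{\sum_{i\in T}w_ix_i:\ x\ge 0,\ \sum_{i\in S}x_i\le f(S)\ \ \forall S\subseteq T\Big\}.$$

Given costs $c_i\ge 0$, the (SSP) is to maximize $H(T)=g(T)-\sum_{i\in T}c_i$ over $T\subseteq N$.

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. For any set function $v$, let $v(i|S)=v(S+i)-v(S)$. For distinct $i,j\notin S$, let

$$d_{ij}(S)=f(i|S)-f(i|S+j),\qquad D_{ij}(S)=g(i|S)-g(i|S+j).$$

Both are symmetric in $i$ and $j$. We call $i$ and $j$ *strict substitutes* given $S$ if $d_{ij}(S)>0$.

The maximum defining $g(T)$ is attained by listing $T$ in order of decreasing utility and giving each object its marginal contribution to $f$ (Edmonds (1970)). Put $T_t=\{i\in T:w_i>t\}$. Summation by parts gives

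$$g(T)=\int_0^\infty f(T_t)\,dt, \tag{1}$$

and hence

$$g(i|S)=\int_0^{w_i}f(i|S_t)\,dt,\qquad D_{ij}(S)=\int_0^{\min\{w_i,w_j\}}d_{ij}(S_t)\,dt. \tag{2}$$

Thus $g$ is nondecreasing, and $g$ and $H$ are submodular. For distinct $i,j,k\notin S$, the definitions also give

$$H(S+i+j)-H(S+j+k)=H(i|S)-H(k|S)+D_{jk}(S)-D_{ij}(S). \tag{3}$$

We use the description of gross substitutes due to Reijnierse et al. (2002). The submodular function $g$ satisfies *gross substitutes* if, for all $S$ and distinct $i,j,k\notin S$,

$$D_{jk}(S)\ge\min\{D_{ij}(S),D_{ik}(S)\}.$$

In other words, the two smallest of these three numbers are equal. For $f$, replace $D$ with $d$.

Our condition on $f$ is the following.

**Condition (I).** *If $d_{ij}(R)>0$, then $f(S+i)-f(S+j)$ has the same value for all $S$ with $R\subseteq S\subseteq N\setminus\{i,j\}$.*

It holds trivially when $f(S)$ depends only on $|S|$. Since $d_{ik}(S)-d_{jk}(S)$ equals $f(S+i)-f(S+j)$ minus $f(S+k+i)-f(S+k+j)$, condition (I) implies

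$$d_{ij}(R)>0\ \Longrightarrow\ d_{ik}(S)=d_{jk}(S)\quad\text{whenever } R\subseteq S\subseteq N\setminus\{i,j,k\}. \tag{4}$$

### 2.1 College applications

College $i$ admits the student with probability $\alpha_i\in(0,1)$, independently of the others, and she attends the best college that admits her. This is the (SSP) with $f(S)=1-\rho(S)$, where $\rho(S)=\prod_{i\in S}(1-\alpha_i)$. Here

$$f(i|S)=\alpha_i\rho(S),\qquad d_{ij}(S)=\alpha_i\alpha_j\rho(S). \tag{5}$$

We call $(\alpha_i,c_i)$ the *type* of college $i$. Theorem 2 covers, for instance, a market in which the most selective colleges have a common admission probability and charge arbitrary fees, while all others charge the minimum fee and have arbitrary higher probabilities.

### 2.2 Inventory planning with a clearance outlet

Goods are partitioned into product lines. In periods $1,\dots,q$, each line sells one unit per period at its own counter. Afterwards, all leftovers share one outlet, which sells one unit per period. Selling good $i$ in period $t$ earns $\delta^tw_i$, where $0<\delta<1$.

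Let $f(S)$ be the largest discounted number of sales from $S$, and let $e(S)$ be the sum of $\max\{|S\cap A|-q,0\}$ over all lines $A$. For a good $i$ in line $A$,

$$f(i|S)=\begin{cases}\delta^{|S\cap A|+1}&\text{if }|S\cap A|<q,\\ \delta^{q+e(S)+1}&\text{otherwise.}\end{cases}$$

So $f$ is submodular, and $g(T)$ is the best revenue from $T$.

Goods in the same line always have equal marginal contributions. Goods in different lines are strict substitutes given $R$ only if $R$ fills both counters, and from then on their marginal contributions are equal. Hence (I) holds. (Here $g$ is again an assignment valuation.)

### 2.3 Selecting links in a network

Let $r$ be the rank function of a matroid that is spanned by every set of $u$ objects. For example, the objects may be the links of a network in which any $u$ links connect all nodes. Let $\phi$ be nondecreasing, concave, and linear on $\{0,\dots,u\}$, with $\phi(0)=0$. For $\lambda\ge0$, take

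$$f(S)=\lambda r(S)+\phi(|S|).$$

The first term rewards connectivity, and the second describes congestion that begins after $u$ links.

Suppose $d_{ij}(R)>0$. Then either $R+i$ and $R+j$ have the same span, or $|R|\ge u-1$. In both cases $r(S+i)=r(S+j)$ for all $S$ with $R\subseteq S\subseteq N\setminus\{i,j\}$. Hence (I) holds.

## 3 Optimality of steepest ascent

Steepest ascent starts from $S=\varnothing$. It adds an object $i\notin S$ with the largest value added $H(i|S)$, and repeats until every value added is negative or no object remains. We say that it *solves* an instance if it returns an optimal set however ties are broken.

Call two matroids on $N$ *compatible* if, whenever a circuit $C$ of one meets a circuit $C'$ of the other, $C\cup C'$ is a union of circuits in each of the two matroids. Every matroid is compatible with itself.

**Theorem 1** *For a nondecreasing submodular $f$ with $f(\varnothing)=0$, the following are equivalent.*

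*(a) Steepest ascent solves the (SSP) for all nonnegative utilities and costs.*

*(b) $f$ satisfies (I).*

*(c) $g$ satisfies gross substitutes for all nonnegative utilities.*

*(d) There are numbers $m_i\ge0$ and $\lambda_a>0$, and rank functions $r_a$ of finitely many pairwise compatible matroids on $N$, such that*

$$f(S)=\sum_{i\in S}m_i+\sum_a\lambda_ar_a(S).$$

A small example shows what (I) prevents. Let $N=\{1,2,3\}$. Let $f=2$ on singletons and on $\{1,2\}$, and $f=3$ on the other nonempty sets. This function satisfies gross substitutes. It violates (I), because objects 1 and 3 are strict substitutes given $\varnothing$, yet object 2 changes the comparison between them.

Take $w=(10,2,10)$ and $c=(14,0,15)$. Steepest ascent picks object 1, which rules out object 3, and it ends with payoff 6. The set $\{2,3\}$ yields 7. The algorithm had to choose between two substitutes before it reached the object that settles which one is better.

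We first reduce optimality to a comparison of three objects. Call $i$ *safe* if, for all $S$ and $j,k$ such that $i,j,k$ are distinct and outside $S$,

$$H(i|S)\ge\max\{H(j|S),H(k|S)\}\ \Longrightarrow\ \max\{H(S+i+j),H(S+i+k)\}\ge H(S+j+k).$$

The next lemma is an ordinal form of the standard argument for gross substitutes. Kapur and Hong (2022) use a related induction for equal-cost college applications.

**Lemma** *Suppose every object is safe. Let $G_\ell$ consist of the first $\ell$ objects chosen by steepest ascent, continued past its stopping point if necessary. Then $G_\ell$ maximizes $H$ among sets of size $\ell$, and steepest ascent solves the (SSP).*

**Proof.** Let $i\notin S$, and let $Y$ be nonempty and disjoint from $S+i$, with $H(i|S)\ge H(j|S)$ for all $j\in Y$. We claim that

$$H((S\cup Y)+i-j)\ge H(S\cup Y)\quad\text{for some }j\in Y.$$

For $|Y|=1$ this is the hypothesis. Otherwise, choose $k\in Y$ to maximize $H(S+i+k)$. Since $i$ is safe, $H(S+k+i)\ge H(S+k+j)$ for every $j\in Y-k$. The claim follows by induction, applied to $S+k$ and $Y-k$.

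Among the maximizers of size $\ell$, choose $T$ to contain $G_p$ with $p$ as large as possible. If $p<\ell$, the next object $i$ chosen by the algorithm is not in $T$. The claim, with $S=G_p$ and $Y=T\setminus G_p$, gives a maximizer containing $G_{p+1}$, which is a contradiction. So $T=G_\ell$.

Finally, submodularity and the choice rule make $H(G_{\ell+1})-H(G_\ell)$ nonincreasing in $\ell$. Stopping before the first negative increment is therefore optimal. ∎

**Proof of Theorem 1.** We prove here that (b) ⇒ (c) ⇒ (a) and that (b) ⇔ (d). The implication (a) ⇒ (b) is proved in Section 5.

*(b) ⇒ (c).* Fix the utilities, a set $S$, and three objects outside $S$. For each pair $\{i,j\}$ among them, let

$$\tau_{ij}=\sup\{t:\ 0\le t<\min\{w_i,w_j\},\ d_{ij}(S_t)>0\},$$

with $\sup\varnothing=0$. Name the three objects $i,j,k$ so that $\tau=\tau_{ij}$ is the largest of these numbers. Then $\tau\le\min\{w_i,w_j\}$. Writing $\tau'=\min\{\tau,w_k\}$, we obtain from (2) that

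$$D_{ij}(S)=\int_0^{\tau}d_{ij}(S_t)\,dt,\quad D_{ik}(S)=\int_0^{\tau'}d_{ik}(S_t)\,dt,\quad D_{jk}(S)=\int_0^{\tau'}d_{jk}(S_t)\,dt.$$

Let $t<\tau$. There is an $s>t$ with $d_{ij}(S_s)>0$, and $S_s\subseteq S_t$. By (4),

$$d_{ik}(S_t)=d_{jk}(S_t).$$

If this common value is positive, then (4) applied to the pair $\{i,k\}$ gives $d_{ij}(S_t)=d_{jk}(S_t)$. So $d_{ij}(S_t)\ge d_{ik}(S_t)$ in either case. Integrating, we get $D_{ij}(S)\ge D_{ik}(S)=D_{jk}(S)$, as required.

*(c) ⇒ (a).* Suppose $H(i|S)\ge\max\{H(j|S),H(k|S)\}$. By (c), after exchanging $j$ and $k$ if necessary, $D_{jk}(S)\ge D_{ij}(S)$. Then (3) is nonnegative. Thus every object is safe, and the Lemma applies.

*(b) ⇒ (d).* Let $m_i=f(i|N-i)$ and $h(S)=f(S)-\sum_{i\in S}m_i$. The function $h$ is nondecreasing and submodular, has the same $d_{ij}$ as $f$, and satisfies $h(N-i)=h(N)$ for all $i$. In particular, $h(S+i)=h(S+j)$ at $S=N\setminus\{i,j\}$. Therefore (I) gives

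$$d_{ij}(R)>0\ \Longrightarrow\ h(i|S)=h(j|S)\quad\text{whenever }R\subseteq S\subseteq N\setminus\{i,j\}. \tag{6}$$

Build a set $S$ one object at a time, and record the increments of $h$. We claim that the multiset of increments does not depend on the order. It suffices to exchange two consecutive objects $i,j$ that follow a set $R$. With $d=d_{ij}(R)$, their increments change

$$\text{from }\ \big(h(i|R),\ h(j|R)-d\big)\quad\text{to}\quad\big(h(j|R),\ h(i|R)-d\big).$$

These are the same multiset if $d=0$. By (6), they are also the same if $d>0$.

For $\theta>0$, let $r_\theta(S)$ count the increments that are at least $\theta$. Placing $i$ last shows that $r_\theta(i|S)$ is 1 if $h(i|S)\ge\theta$, and 0 otherwise. This marginal is nonincreasing in $S$, so $r_\theta$ is the rank function of a matroid $M_\theta$. Let $\theta_1>\dots>\theta_p$ be the positive values taken by the marginals of $h$, and put $\theta_{p+1}=0$. Then

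$$h=\sum_{a=1}^p(\theta_a-\theta_{a+1})\,r_{\theta_a}.$$

It remains to check compatibility. Let $C$ be a circuit of $M_\theta$, let $C'$ be a circuit of $M_\eta$, and let $i\in C\cap C'$. Take any $j\in C\setminus C'$, and put

$$R=C\setminus\{i,j\},\qquad S=(C\cup C')\setminus\{i,j\}.$$

Since $C$ is a circuit, $h(i|R)\ge\theta>h(i|R+j)$, so $d_{ij}(R)>0$. The set $S$ contains both $R$ and $C'-i$. By (6) and submodularity,

$$h(j|S)=h(i|S)\le h(i|C'-i)<\eta.$$

Hence $j$ lies in a circuit of $M_\eta$ contained in $C\cup C'$. So $C\cup C'$ is a union of circuits of $M_\eta$. The argument for $M_\theta$ is symmetric.

*(d) ⇒ (b).* Suppose $d_{ij}(R)>0$. In one of the matroids, $R+j$ spans $i$ but $R$ does not. That matroid has a circuit $C$ with $\{i,j\}\subseteq C\subseteq R+i+j$.

Let $R\subseteq S\subseteq N\setminus\{i,j\}$, and consider any matroid $M_a$ in the representation. If $S$ spans $i$ in $M_a$, then $M_a$ has a circuit $C'$ with $i\in C'\subseteq S+i$. By compatibility, $j$ lies in a circuit of $M_a$ contained in $C\cup C'\subseteq S+i+j$. Thus $S+i$ spans $j$, and therefore so does $S$.

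The same holds with $i$ and $j$ exchanged, so $r_a(S+i)=r_a(S+j)$ for every $a$. Hence $f(S+i)-f(S+j)=m_i-m_j$, which does not depend on $S$. ∎

We now fix the costs. Call object $i$ *weak* if, for all distinct $j,k\ne i$,

$$d_{ik}(S)\le d_{jk}(S)\qquad\forall S\subseteq N\setminus\{i,j,k\}.$$

Call $i$ *cheap* if $c_i=\min_{j\in N}c_j$ and, for all distinct $j,k\neq i$, there is a $\beta\in[0,1]$ such that

$$d_{ij}(S)\le\beta f(i|S)\quad\text{and}\quad d_{jk}(S)\ge\beta f(k|S)\qquad\forall S\subseteq N\setminus\{i,j,k\}.$$

The last requirement says that $j$ displaces no larger a share of $i$ than of $k$.

**Theorem 2** *(a) If every object is weak or cheap, then steepest ascent solves the (SSP) for all nonnegative utilities.*

*(b) Let $\Theta\subseteq(0,1)\times(0,\infty)$. Steepest ascent solves every college application problem with types in $\Theta$, allowing repeated types and arbitrary nonnegative utilities, if and only if every type in $\Theta$ has the lowest probability in $\Theta$ or the lowest cost in $\Theta$.*

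When $f(S)$ depends only on $|S|$, every object is weak. In the college problem with equal costs, every object is cheap. Part (a) therefore contains the theorem of Olszewski and Vohra and the college application theorem of Chade and Smith.

**Proof.** For (a), we show that every $i$ is safe. Suppose $H(i|S)\ge\max\{H(j|S),H(k|S)\}$, and name $j,k$ so that $w_j\ge w_k$. Then $D_{jk}(S)=\int_0^{w_k}d_{jk}(S_t)\,dt$.

*Case 1: $i$ is weak.* By (2), $D_{ik}(S)\le D_{jk}(S)$. Formula (3), with $j$ and $k$ exchanged, gives $H(S+i+k)\ge H(S+j+k)$.

*Case 2: $i$ is cheap.* By (2), $D_{ij}(S)\le\beta g(i|S)$ and $D_{jk}(S)\ge\beta g(k|S)$. Then (3) gives

$$H(S+i+j)-H(S+j+k)\ge(1-\beta)\,[H(i|S)-H(k|S)]+\beta(c_k-c_i)\ge0.$$

For colleges with equal costs, this step appears in Kapur and Hong (2022). The Lemma now proves (a).

By (5), a college with the lowest probability is weak, and a college with the lowest cost is cheap, with $\beta=\alpha_j$. This proves the "if" part of (b). The "only if" part is proved in Section 5.1. ∎

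**Remark** (a) Suppose every two objects are strict substitutes given $\varnothing$. Then (6) makes $h$ depend only on cardinality. So in this case steepest ascent is optimal for all utilities and costs if and only if $f(S)$ is an additive function plus a function of $|S|$.

(b) Under (I), or under the hypothesis of Theorem 2(a), the Lemma gives an optimal set of every size. Steepest ascent thus remains optimal if we charge a convex function of $|T|$ in addition to the costs $c_i$, and also if we stop it at a bound on $|T|$.

(c) The matroids $M_\theta$ form a flag: whatever a set spans in $M_\eta$, it also spans in $M_\theta$ for $\theta>\eta$. The link between flags and polytopes whose vertices are permutations of one vector is classical (Borovik et al. (2003)), and sums along flags were studied by Shioura (2012). Compatibility is the additional requirement that the (SSP) imposes. The next section shows that it matters for complexity as well.

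## 4 NP-hardness of SSP with gross substitutes

We use one known algorithmic result. Given value oracles for two rational-valued gross substitutes functions, their sum minus additive costs can be maximized in polynomial time. This is valuated matroid intersection (Murota (1996)), combined with the equivalence of gross substitutes and $M^\natural$-concavity (Fujishige and Yang (2003)).

**Theorem 3** *(a) With rational data and value oracles, the (SSP) is solvable in polynomial time if $f$ is given as a sum of two nondecreasing submodular functions satisfying (I). The same is true if $f$ satisfies gross substitutes and the utilities take at most two values.*

*(b) The (SSP) is NP-hard when $f$ satisfies gross substitutes and the utilities lie in $\{1,2,3\}$. This holds even if $f$ is the sum of the rank functions of three explicitly represented binary matroids.*

**Proof.** (a) By (1), $g$ is linear in $f$, so the first statement follows from Theorem 1. For the second, let the utilities be $w'$ on a set $L$ and $w\le w'$ elsewhere. Then

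$$g(T)=wf(T)+(w'-w)f(T\cap L).$$

The function $f(T\cap L)$ satisfies gross substitutes. Triples within $L$ inherit the condition from $f$, and for any other triple, at least two of the three second differences vanish.

(b) We reduce from three-dimensional matching (Karp (1972)). Let $E\subseteq X_1\times X_2\times X_3$, where $|X_s|=q$. For $T\subseteq E$, let $p_s(T)$ be the number of distinct $s$-th coordinates in $T$. Since $p_s(T)\le\min\{|T|,q\}$,

$$p_1(T)+p_2(T)+p_3(T)-2|T|\le q, \tag{7}$$

with equality exactly when $T$ is a perfect matching.

Let $F$ be the field with two elements. Let $\pi_s:F^E\to F^{X_s}$ be the linear map that sends the unit vector $\mathbf 1_e$ to the unit vector of the $s$-th coordinate of $e$, and let $K_s$ be its kernel. The objects are labeled vectors in $F^E\times F^E\times F^{X_1}$:

- the vector $(\mathbf 1_e,\mathbf 1_e,\pi_1\mathbf 1_e)$ for each $e\in E$, with utility 3 and cost 5;
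- a basis $B_2$ of $\{0\}\times K_2\times F^{X_1}$, each vector with utility 2 and cost 0;
- a basis $B_3$ of $K_3\times F^E\times\{0\}$, each vector with utility 1 and cost 0.

For $s=1,2,3$, let $r_s(S)$ be the rank of the vectors in $S$ when only their last $s$ blocks are kept. Put $f=r_1+r_2+r_3$.

That $f$ satisfies gross substitutes is a case of Shioura's (2012) theorem, and it can be checked directly. Fix $S$, and let $P_{ij}$ be the set of indices $s$ for which $S+j$ spans $i$ under $r_s$ but $S$ does not. Then $d_{ij}(S)=|P_{ij}|$. Spanning is preserved when blocks are dropped. So $P_{ij}$ and $P_{ik}$ are both initial segments of the set of indices at which $S$ does not span $i$, and hence are nested. Their intersection lies in $P_{jk}$, because being parallel modulo $S$ is transitive. Thus $d_{jk}(S)\ge\min\{d_{ij}(S),d_{ik}(S)\}$.

Some optimal set contains all the free objects $B=B_2\cup B_3$, which span $K_3\times F^E\times F^{X_1}$. For $T\subseteq E$, the ranks are as follows, up to additive constants that do not depend on $T$.

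| | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|
| $T$ | $p_1(T)$ | $\lvert T\rvert$ | $\lvert T\rvert$ |
| $T\cup B_2$ | $0$ | $p_2(T)$ | $\lvert T\rvert$ |
| $T\cup B$ | $0$ | $0$ | $p_3(T)$ |

By (1), $g(T\cup B)=f(T)+f(T\cup B_2)+f(T\cup B)$. Adding the entries and subtracting the cost $5|T|$, we obtain

$$H(T\cup B)=H(B)+p_1(T)+p_2(T)+p_3(T)-2|T|.$$

By (7), the optimum equals $H(B)+q$ if and only if $E$ contains a perfect matching. ∎

## 5 Suboptimality of steepest ascent in the remaining cases

We now prove that (a) implies (b) in Theorem 1. The known converse for gross substitutes allows negative prices, which the (SSP) does not, so we construct an instance directly. In it, steepest ascent fails under every tie-breaking rule.

Suppose (I) fails. After exchanging $i$ and $j$ if necessary, there are sets $R\subseteq S\subseteq N\setminus\{i,j\}$ such that $d=d_{ij}(R)>0$ and

$$\gamma=[f(S+i)-f(S+j)]-[f(R+i)-f(R+j)]>0.$$

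If $f(k|R-k)=0$ for some $k\in R$, then $k$ adds nothing to any superset of $R-k$. Deleting $k$ from $R$ therefore changes neither $d$ nor $\gamma$. So we may assume that $f(k|R-k)>0$ for all $k\in R$.

Choose $\varepsilon\in(0,1)$ with $\varepsilon f(N)<d/2$, and choose $\sigma\in(0,\varepsilon\gamma)$. Choose $W>1$ with $Wf(k|R-k)>f(N)$ for all $k\in R$. Consider the following instance:

- objects in $R$ have utility $W$ and cost 0;
- $j$ has utility 1 and cost $f(j|R)-d/2$;
- $i$ has utility 1 and cost $f(i|R)-d/2+\sigma$;
- objects in $S\setminus R$ have utility $\varepsilon$ and cost 0;
- all other objects have utility 0 and cost 1.

The costs are nonnegative, because $f(i|R)\ge d$ and $f(j|R)\ge d$. Objects in the last group are never selected.

While the current set is a proper subset of $R$, each remaining object of $R$ adds more than $f(N)$, and every other object adds at most $f(N)$. So the algorithm first selects all of $R$.

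At that point $j$ adds $d/2$, object $i$ adds $d/2-\sigma$, and each object of $S\setminus R$ adds less than $d/2$. So $j$ is selected next. From then on, by (2), object $i$ adds at most

$$f(i|R+j)-c_i=-d/2-\sigma<0.$$

The algorithm therefore returns a subset of $S+j$ that contains $j$. Since the objects in $S$ are free, its payoff is at most $H(S+j)$. However, by (1),

$$H(S+i)-H(S+j)=(1-\varepsilon)[f(R+i)-f(R+j)]+\varepsilon[f(S+i)-f(S+j)]-(c_i-c_j).$$

The right side equals $\varepsilon\gamma-\sigma>0$. This completes the proof of Theorem 1. ∎

### 5.1 College applications

It remains to prove the "only if" part of Theorem 2(b). Suppose a type $(\alpha_1,c_1)\in\Theta$ has neither the lowest probability nor the lowest cost. Take one type with a lower probability and one with a lower cost; they may coincide. Of these two, let $(\alpha_2,c_2)$ be one with the smaller probability, and let $(\alpha_3,c_3)$ be one with the smaller cost. Then

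$$\alpha_2<\alpha_1,\qquad \alpha_2\le\alpha_3,\qquad c_3<c_1,\qquad c_3\le c_2.$$

Consider three colleges of these types. For $v>0$, set $w_i=(v+c_i)/\alpha_i$, so that each college alone yields $v$. The pair $\{i,j\}$ yields $2v-D_{ij}$, where, by (2) and (5),

$$D_{ij}=D_{ij}(\varnothing)=\min\{\alpha_i(v+c_j),\ \alpha_j(v+c_i)\}.$$

The four inequalities above imply that

$$D_{23}=\alpha_2(v+c_3)<\min\{D_{12},D_{13}\}.$$

We have $D_{23}=v$ at $v_0=\alpha_2c_3/(1-\alpha_2)>0$. So for $v$ slightly above $v_0$,

$$D_{23}<v<\min\{D_{12},D_{13}\}.$$

Now raise $w_1$ slightly. Steepest ascent selects college 1 and then stops, since either remaining college has negative value added. Its payoff is arbitrarily close to $v$, whereas $\{2,3\}$ yields $2v-D_{23}>v$. This completes the proof of Theorem 2. ∎
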